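# The Price of Personalized Windows: Competitive Report Scheduling under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under personalized $w$-event local differential privacy (LDP), each user's budget renews over her own window, and the server decides when to spend it. We ask how close an online server can come, on every stream, to the schedule that is best for that stream in hindsight. For fixed domain size, bounded budgets and requirements independent of the data, we determine the answer up to polylogarithmic factors. Let group $r$ consist of $n_r$ users with requirement $(w_r,\epsilon_r)$, and let $\alpha_r\propto n_r\epsilon_r^2/w_r$ and $\beta_r\propto n_r\epsilon_r^2$ be probability vectors. The optimal competitive ratio is the root $R$ of
$$\sum_r\min\{R\alpha_r,\,R^2\beta_r\}=1.$$
With a common window, $R=1$ however different the budgets are, so one mechanism is nearly optimal on all streams at once. With personalized windows, $R\le(w_{\max}/w_{\min})^{1/3}$, and the exponent $1/3$ is attained by two groups with equal budgets. The upper bound uses only population division and randomized response. The lower bound allows arbitrary adaptively chosen local randomizers.

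**Index Terms**—local differential privacy, data stream, personalized privacy, competitive analysis.

## I. Introduction

In $w$-event privacy [2], [3], a user's budget is a renewable resource. The server can spend it evenly, or save it for moments when the stream changes quickly. Du et al. [1] let every user choose her own window and budget in the local model, and design rules for scheduling the resulting privacy groups.

Personalization makes the groups differ in two ways. One is how much a group can report per slot in the long run. The other is how much it can report at once.

**Example 1.** A fleet contains 1,000 buses with window 1 and 100,000 private cars with window 1,000, all with $\epsilon=1$. Under population division, the buses sustain 1,000 reports per slot and the cars only 100. In a single slot, however, the cars can deliver 100,000 reports. A scheduler with hindsight uses the buses in calm periods and saves the cars for turbulent ones. An online scheduler must first notice the turbulence, and it may need the cars to do so.

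We ask how much this lack of hindsight costs, and how the cost depends on the privacy requirements.

**Existing methods and limitations.** LDP-IDS [3] and its personalized successors [1] use a dissimilarity test to decide whether to publish or to reuse an earlier release. The utility analysis in [1] assumes evenly spread publications and does not compare against other schedules. Experiments in the centralized model show that simple baselines often rival adaptive rules [4]. We know of no earlier competitive bound for $w$-event scheduling in the local model or with heterogeneous windows.

**Challenges.**

*Challenge 1: spending without knowing the future.* The server must detect changes that are individually below its noise level. It must then decide which group pays for measuring them.

*Challenge 2: hiding from cooperating groups.* A lower bound must defeat a server that uses weak hints from short-window users to aim bursts of long-window users.

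**Our approaches.** For Challenge 1, we propose Alarm-Guided Population Scheduling (AGPS). It probes with randomly varying intensity, raises the reporting rate after an alarm, and charges the shortest usable window first. For Challenge 2, we place the changes on a random Cantor set of dimension $1/2$. Such a set is cheap to measure when its location is known, but two independent copies barely overlap.

**Contributions.**

- We define a hindsight benchmark and the mismatch index $R$, and prove the cube-root law for $R$ (Section III).
- We prove that AGPS is $O(R\log^{11}T)$-competitive over $T$ slots (Section IV).
- We prove that every online mechanism has ratio $\Omega(R/\log^5(2R))$. We also determine the optimal ratio of schedules fixed in advance (Section V).

Table I summarizes the results. The mean window $\bar w$ is defined in Section III.

**Table I. Optimal competitive ratios, up to polylogarithmic factors.**

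| Requirements | Schedule fixed in advance | Adaptive schedule |
|---|---|---|
| Common window $w$, any budgets | $\sqrt w$ | $1$ |
| Windows $1$ and $w$, as in Proposition 1(b) | $w^{1/3}$ | $w^{1/3}$ |
| General | $\sqrt{\bar w}$ | $R$ |

## II. Related Work

### A. Private Release of Streams

Budget distribution and absorption are due to Kellaris et al. [2], and their population versions to Ren et al. [3]. SPAS [5] and MTSP-LDP [6] refine the allocation for one common window, in the centralized and local models respectively. PeGaSus [7] smooths over intervals on which the stream is nearly constant, and our benchmark has the same form.

Personalized windows are studied in [8] and in [1], which is the closest work and supplies our problem. For static centralized mean estimation, Cyffers and Ziani [9] show that personalized affine estimators gain only polylogarithmic factors over a single well-chosen budget.

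### B. Tracking and Adaptive Sensing

Immorlica et al. [10] schedule samples from a bankable budget when the state follows a known Gaussian drift. Mazzetto and Upfal [11] adapt to unknown drift at a given sampling rate. Gokhale et al. [12] adapt the sampling effort to the drift, using queries that can involve past elements of the sequence. None of these models has several budgets that renew at different speeds.

We borrow several tools:

- Wavelet thresholding is due to Donoho and Johnstone [13], and is used online in [14].
- Our random probes are a form of precision sampling [15].
- Measuring a report's information by $\epsilon^2$ follows [16].
- Bounding detectability through the overlap of two random sets is the method of [17], [18].

Adaptive sensing under a single total budget is treated in [19], where the structure of the hidden set matters little. Under window constraints, that structure is essential.

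## III. Problem Settings

### A. Data Streams

There are $n$ users in $K$ privacy groups. Group $r$ has $n_r\ge 2w_r$ users with requirement $(w_r,\epsilon_r)$, so it can supply reporters in every slot. The horizon $T\ge w_{\max}$ is known. We write $h=\lceil\log_2T\rceil$ and $\Lambda=h+1$.

A *stream* is an arbitrary sequence $f=(f_1,\dots,f_T)$ of distributions on a domain of size $d\ge2$. User $i$ holds $x_{i,t}\sim f_t$, independently over $i$ and $t$. Thus requirements are independent of values, as in [1, Sec. IV]. Appendix D extends our upper bound to arbitrary temporal correlation. Hidden constants depend only on $d$ and on a fixed upper bound for the budgets.

### B. Privacy Definitions

**Definition 1 (Online mechanism).** In slot $t$, the server queries users one after another, each at most once. For user $i$ it chooses a level $\epsilon_{i,t}$ and any $\epsilon_{i,t}$-LDP randomizer of $x_{i,t}$, based on its coins and all earlier messages. It then releases $\hat f_t$. On every run, each user $i$ of group $r$ must satisfy
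$$\sum_{t\in V}\epsilon_{i,t}\le\epsilon_r\quad\text{for every interval }V\text{ of }w_r\text{ slots}.\tag{1}$$

Constraint (1) is that of the estimation problem in [1]. By composition, it implies personalized $w$-event LDP, denoted $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.

We call $\epsilon_{i,t}^2$ the *precision* of a report. A debiased generalized randomized response (GRR) report at level $\epsilon$ has mean $f_t$ and coordinates of range $O(1/\epsilon)$. Its total variance is $\Theta(\epsilon^{-2})$, even conditionally on the user's value. Define
$$b_r=n_r\epsilon_r^2,\qquad B=\sum_rb_r,\qquad I=\sum_r\frac{b_r}{w_r},\qquad \bar w=\frac BI .$$
Here $B$ is the burst capacity, $I$ is the sustainable rate, and $w_{\min}\le\bar w\le w_{\max}$. By (1), the precision that group $r$ supplies in $s$ consecutive slots is at most
$$b_r\lceil s/w_r\rceil\le b_r+sb_r/w_r.\tag{2}$$

### C. Problem Definition

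The error of a method on $f$ is $\mathrm{err}(f)=\sum_t\mathbb E\|\hat f_t-f_t\|_2^2$.

**Definition 2 (Hindsight plan).** A *plan* fixes levels $\epsilon_{i,t}$ obeying (1) and a partition of $[T]$ into intervals, called *segments*. On each segment it outputs one fixed convex combination of the debiased GRR reports collected in that segment. All these choices may depend on $f$. We let $\mathrm{OPT}(f)$ be the infimum of the error over all plans.

Every fixed publish-or-reuse pattern that publishes in slot 1 is a plan. A plan may also pool reports over time, including later reports of the same segment. The *competitive ratio* of a mechanism is $\sup_f\mathrm{err}(f)/\mathrm{OPT}(f)$.

**Definition 3 (Mismatch index).** Let $\alpha_r=b_r/(w_rI)$ and $\beta_r=b_r/B$. The *mismatch index* is the unique $R\ge1$ with
$$\sum_r\min\{R\alpha_r,R^2\beta_r\}=1.\tag{3}$$

The root exists and is unique because the left side is continuous, strictly increasing, unbounded, and at most 1 at $R=1$.

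**Proposition 1.** Let $\kappa=w_{\max}/w_{\min}$.

(a) $R\le\min\{\sqrt{\bar w/w_{\min}},\ w_{\max}/\bar w\}\le\kappa^{1/3}$.

(b) For two groups with equal budgets, $w_2=\kappa w_1$ and $n_2=\kappa^{2/3}n_1$, we have $R\ge\kappa^{1/3}/2$.

*Proof.* (a) Note that $\beta_r/\alpha_r=w_r/\bar w$. The $r$-th term of (3) is at least $R\beta_r\bar w/w_{\max}$, so $R\le w_{\max}/\bar w$. It is also at least $\alpha_r\min\{R,R^2w_{\min}/\bar w\}$. Hence either $R=1$ or $R^2\le\bar w/w_{\min}$, and the latter holds in both cases. Multiplying the two bounds gives $R^3\le\kappa$.

(b) Here $\beta_1\le\kappa^{-2/3}$ and $\alpha_2\le\kappa^{-1/3}$. With $u=R\kappa^{-1/3}$, Eq. (3) gives $1\le u^2+u$, so $u\ge1/2$. ∎

Example 1 is the case $\kappa=1000$, where $R\approx6.5$.

## IV. Alarm-Guided Population Scheduling

AGPS decomposes the stream into coefficients that can be computed causally. It then schedules a precision for each coefficient.

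### A. Frames and Lanes

Put $f_t=0$ for $t\le0$. Let $\mu_{j,m}$ be the mean of $f$ over $((m-1)2^j,m2^j]$, and let $\theta_{j,m}=2^{j/2}(\mu_{j,m}-\mu_{j+1,\lfloor m/2\rfloor})$. Then $\theta_{j,0}=0$, and telescoping gives
$$f_t=\sum_{j=0}^h2^{-j/2}\,\theta_{j,\lfloor t/2^j\rfloor}.\tag{4}$$

For $1\le m\le T/2^j$, the *frame* of $\theta_{j,m}$ is the interval $F=((m-4)2^j,m2^j]$. We write $\theta_F=\theta_{j,m}$ and call $e_F=\|\theta_F\|^2$ its *energy*. Checking even and odd $m$ shows that
$$\theta_F=\sum_{t\in F}a_tf_t,\qquad\sum_ta_t=0,\qquad\sum_ta_t^2\le3/2.\tag{5}$$

The frames with a given $j$ and a given $m\bmod4$ form a *lane*. They are consecutive disjoint intervals of length $L=2^{j+2}$. There are at most $4\Lambda$ lanes and $2T$ frames.

Extend each lane to $2^h$ frames with dummies that are never processed, and build the complete binary tree over it. A *node* $J$ of this tree is an interval of $\#J$ frames and $|J|=L\cdot\#J$ slots.

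### B. Random Probes

In each lane, we run a knockout tournament with fair coins along the tree. Let $g_F$ be the number of frames in the largest node won by $F$. Winners of disjoint nodes are independent and uniform. Therefore
$$\Pr[g_F\ge x]\le1/x,\qquad\sum_{F\subseteq J}\min\{g_F,\#J\}\le\Lambda\,\#J.\tag{6}$$
The second bound holds on every run, since $J$ contains $\#J/2^i$ winners of nodes with $2^i$ frames. AGPS multiplies the precision of frame $F$ by a capped version of $g_F$.

### C. Alarms and Wallets

*Class* $c$ consists of the groups with $W_c/2<w_r\le W_c$, where $W_c=2^c$. Empty classes are ignored. Let $B_c$ be the sum of $b_r$ over the class, and let $I_c=B_c/W_c$. Then $I/2\le\sum_cI_c\le I$.

The *rates* are $\rho=16I\cdot2^i$ for $0\le i\le h$. For every lane, rate, node length $s$ and class $c$ with $W_c\ge s$, each node of length $W_c$ owns a separate *wallet* holding $16B_c$.

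Set $M=136\Lambda^4$ and $P=C\Lambda M$, where $C$ is a sufficiently large constant.

**Algorithm 1: AGPS.**

Initialize $y_{c,F}=I_c\min\{g_F,k_c\}$, where $k_c=\max\{1,W_c/L\}$. Write $y_F=\sum_cy_{c,F}$. In each slot $t$:

1. **Collect.** Let $y_{c,t}=\sum_{F\ni t}y_{c,F}$, summed over all lanes. From each group $r$ of class $c$, query the next $\lceil n_ry_{c,t}/(2MB_c)\rceil$ users in cyclic order, using GRR at level $\epsilon_r$. Let $Y_t$ be the precision-weighted mean of all these debiased reports.
2. **Threshold.** For each frame $F$ ending at $t$, compute $\hat\theta_F=\sum_{s\in F}a_sY_s$, with $Y_s=0$ for $s\le0$. If $\|\hat\theta_F\|^2\ge4P/y_F$, then $F$ is *kept* and $\tilde\theta_F=\hat\theta_F$. Otherwise $\tilde\theta_F=0$.
3. **Request.** Such a frame is a *$\rho$-alarm* if it is kept and $g_F\|\hat\theta_F\|^2\ge1/\rho$. In that case, *request* every node $J\supseteq F$ of its lane that has not yet been requested at rate $\rho$.
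4. **Pay.** A request has price $\rho|J|$. It draws on the wallets for rate $\rho$ and length $|J|$ owned by nodes containing $J$. It uses the shortest owner first, and stops when the price is paid or these wallets are empty. If class $c$ pays $p_c$, add $(p_c/|J|)\min\{g_{F'},\#J\}$ to $y_{c,F'}$ for every later frame $F'$ of $J$.
5. **Release** the sum (4) with $\tilde\theta$ in place of $\theta$.

### D. Analysis

**Time Complexity Analysis.** Each frame takes part in $O(\Lambda^3)$ payments and updates, and $\hat\theta_F$ is obtained from prefix sums. The amortized time per slot is therefore $O(n+\Lambda^3)$.

**Privacy Analysis.**

**Theorem 1.** On every run of AGPS, each user of group $r$ reports at most once in any $w_r$ consecutive slots. Hence AGPS satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP for arbitrary data.

*Proof.* Fix a class $c$ and a lane. If $W_c<L$, the lane contributes at most $I_c$ to each $y_{c,t}$.

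Otherwise, consider a node $V$ of length $W_c$. By (6), the initial values contribute at most $\Lambda B_c$ to $\sum_{t\in V}y_{c,t}$, and a payment $p_c$ contributes at most $\Lambda p_c$. All class-$c$ payments affecting $V$ come from its own wallets, of which there are at most $\Lambda^2$. The total is thus at most $17\Lambda^3B_c$.

An interval of $W_c$ slots meets at most two such nodes in each of at most $4\Lambda$ lanes. So $y_{c,t}$ sums to at most $MB_c$ over that interval. Consequently, at most $n_r/2+w_r\le n_r$ queries go to group $r$ in any $w_r$ consecutive slots. In cyclic order, they reach distinct users. ∎

**Utility Analysis.**

**Theorem 2.** On every stream $f$, AGPS satisfies $\mathrm{err}(f)\le O(R\Lambda^{11})\cdot\mathrm{OPT}(f)$.

The proof is in Appendices A–C. It shows that once an interval is funded at one rate, its probes detect any need for twice that rate at only a polylogarithmic cost. The factor $R$ is paid solely for reaching the first rate.

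## V. Limits of Online Scheduling

In this section we assume $I\ge1$, which ensures that the streams below consist of valid distributions.

### A. Random Cantor Streams

Fix $k=2^m$ and an integer $\ell\ge1$ with $k^2\ell\le\bar w$. Cut an initial part of $[T]$ into $\lfloor T/(k^2\ell)\rfloor$ *spans*, each made of $k^2$ *cells* of $\ell$ slots. The total number $N$ of cells satisfies $N\ge\max\{k^2,T/(2\ell)\}$.

Retain one span chosen uniformly. Then repeat the following step $m$ times. Split each retained interval into quarters, and retain one of its first two quarters and one of its last two, uniformly and independently. The result is a set $Z$ of $k$ cells, which contains each cell with probability $k/N$.

The *flat stream* always equals $f^0=(\tfrac12,\tfrac12,0,\dots,0)$. To *raise* a cell is to replace $f^0$ on it by $(\tfrac12+\Delta,\tfrac12-\Delta,0,\dots,0)$.

**Lemma 1.** Every stream obtained by raising some cells of $Z$, including the flat stream, has $\mathrm{OPT}=O((m+1)^2/I)$.

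### B. Analysis

**Theorem 3.** Every online mechanism has competitive ratio $\Omega(R/\log^5(2R))$.

Call a mechanism *oblivious* if its levels $\epsilon_{i,t}$ are drawn before any message is seen. Its randomizers and estimates may still be adaptive.

**Theorem 4.** The optimal competitive ratio of oblivious mechanisms is $\Omega(\sqrt{\bar w}/\log^2(2\bar w))$ and $O(\sqrt{\bar w}\,\Lambda^3)$.

Lemma 1 and both theorems are proved in Appendices E–G.

*Remark.* The lower bounds do not rest on a plan's ability to use later reports. The plan in Lemma 1 samples at a constant rate within each segment. Releasing running means instead makes its output causal, and multiplies its error by only $O(\Lambda)$.

## VI. Conclusion

Up to polylogarithmic factors, the cost of scheduling online is the mismatch index $R$. Heterogeneous budgets alone leave $R=1$, whereas heterogeneous windows can raise it to the cube root of their ratio. Additional users never increase the attainable error. The ratio grows because part of their value can be realized only with hindsight.

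These results are asymptotic. We have not optimized the logarithmic factors, and we make no claim about empirical performance at the window sizes tested in [1]. The lower bounds concern mechanisms obeying (1). Large domains and groups with different distributions remain open.

## Appendix

### A. Structure of a Plan

Fix a stream and a plan. For a segment $S$, let $X(S)$ be the total precision collected in it, and let $\bar f_S$ be the mean of $f$ on it. Define
$$\Phi=\sum_S\Big(\sum_{t\in S}\|f_t-\bar f_S\|^2+\frac{|S|}{X(S)}\Big).$$

The plan's output is constant on $S$, so its total squared bias there is at least the first term. By Cauchy–Schwarz, any convex combination of the reports in $S$ has variance $\Omega(1/X(S))$. Hence the plan's error is $\Omega(\Phi)$, and it suffices to compare AGPS with $\Phi$. By (2) and $T\ge\bar w$,
$$\Phi\ge\frac{T}{B+IT}\ge\frac1{2I}.\tag{7}$$

A frame is *interior* if it lies inside one segment, and *cut* otherwise.

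**Lemma 2.** In a lane with frame length $L$, the interior frames have total energy at most $3\Phi/2$. The number of cut frames is at most $16qI\Phi$, where $q=\max\{1,\sqrt{\bar w/L}\}$.

*Proof.* For $F\subseteq S$, Eq. (5) gives $e_F\le\frac32\sum_{t\in F}\|f_t-\bar f_S\|^2$. Frames of a lane are disjoint, so the first claim follows.

Suppose there are $\nu$ cut frames. Each straddles a segment boundary, counting the one before slot 1. Choose one boundary in every second cut frame. The $\lceil\nu/2\rceil$ chosen boundaries delimit stretches of length at least $L$, each a union of segments.

Take $\lceil q\rceil$ consecutive stretches, with lengths $s_i$, precisions $X_i$ and total length $s$. By Cauchy–Schwarz and (2), they contribute to $\Phi$ at least
$$\sum_i\frac{s_i}{X_i}\ge\frac{(\sum_i\sqrt{s_i})^2}{B+Is}\ge\frac{\max\{\bar w,s\}}{I(\bar w+s)}\ge\frac1{2I}.$$
Hence $\lceil\nu/2\rceil\le\lceil q\rceil(2I\Phi+1)\le8qI\Phi$, by (7). ∎

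For $t\in S$, let $v_{c,t}$ be the precision that class $c$ supplies in $S$, divided by $|S|$. Set $v_{c,t}=0$ outside $[T]$.

Given a rate $\rho$, call $S$ *slow* if $X(S)/|S|<\rho$. There are at most $\rho\Phi$ slow segments. Call a node *fast* if it lies in $[T]$ and meets no slow segment.

**Lemma 3.** Fix a lane, a rate $\rho$, and a set $A$ of fast nodes of length $s$. The wallets available to the members of $A$ initially hold at least $\rho s|A|$ in total.

*Proof.* Let $V$ be any interval of $W_c$ slots. By (2), the segments inside $V$ contribute at most $2B_c$ to $\sum_{t\in V}v_{c,t}$. At most two other segments meet $V$, and each contributes at most
$$\frac{|S\cap V|}{|S|}\,B_c\Big(1+\frac{2|S|}{W_c}\Big)\le3B_c.$$
Thus $\sum_{t\in V}v_{c,t}\le8B_c$.

Over the slots of $A$, the quantity $\sum_cv_{c,t}$ sums to at least $\rho s|A|$. Classes with $W_c<s$ account for at most $8Is|A|\le\rho s|A|/2$ of this. Every other class accounts for at most $8B_c$ per node of length $W_c$ that contains a member of $A$. Each such node owns an available wallet holding $16B_c$. ∎

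### B. The Good Event

**Estimation noise.** The precision collected in slot $t$ is at least $\sum_cy_{c,t}/(2M)$, which is at least $y_F/(2M)$ for each $F\ni t$. The value $y_F\ge I/2$ is final before $F$ begins.

By Hoeffding's lemma, each coordinate of $Y_t-f_t$ is, given the past, sub-Gaussian with variance proxy $O(M/y_F)$. By (5), the same holds for $\hat\theta_F-\theta_F$ given the history before $F$. For $C$ large enough, with probability at least $1-T^{-2}/2$,
$$\|\hat\theta_F-\theta_F\|^2\le P/y_F\quad\text{for all frames }F.\tag{8}$$

Write $\mathrm{loss}_F=\|\tilde\theta_F-\theta_F\|^2$. Under (8), a kept frame has $e_F\ge P/y_F$ and $\frac12\|\hat\theta_F\|\le\|\theta_F\|\le\frac32\|\hat\theta_F\|$. A frame that is not kept has $e_F\le9P/y_F$. This gives three facts.

- **(G1)** $\mathrm{loss}_F\le\min\{e_F,9P/y_F\}$.
- **(G2)** A $\rho$-alarm has $g_Fe_F\ge1/(4\rho)$.
- **(G3)** If $F$ is not a $\rho$-alarm and $y_F\ge\sigma\min\{g_F,k\}$ for some $0<\sigma\le\rho$, then $e_F\min\{g_F,k\}\le9P/\sigma$.

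For (G3), note that a kept frame that is not a $\rho$-alarm has $g_Fe_F\le9/(4\rho)$.

**Lemma 4.** With probability at least $1-T^{-2}/2$, the following holds for every run $A$ of consecutive frames of a lane, every power of two $k\le2^h$, and every $\eta>0$. If $e_F\min\{g_F,k\}\le\eta$ for all $F\in A$, then
$$\sum_{F\in A}(e_F-\eta/k)^+=O(\Lambda^2\eta).$$

*Proof.* A fixed set $D$ of frames of a lane contains no frame with $g_F\ge2^i$ with probability at most $\exp(-|D|/2^i)$, by independence of the winners. There are only polynomially many sets of the form $\{F\in A:e_F>x\}$, and this family is determined by the stream. By a union bound, with the stated probability and for all $i\le h$, every such set with no frame having $g_F\ge2^i$ has size $O(\Lambda2^i)$.

Under the hypothesis, all energies in $A$ are at most $\eta$. For $2^i\le k$, the set $\{F\in A:e_F>\eta2^{-i}\}$ has no frame with $g_F\ge2^i$. So the energies in $(\eta2^{-i},\eta2^{1-i}]$ sum to $O(\Lambda\eta)$. Sum over $1\le i\le\log_2k$. ∎

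Let $\mathcal G$ be the event that (8) and the conclusion of Lemma 4 both hold. On every run, $\mathrm{loss}_F\le2\|\hat\theta_F-\theta_F\|^2+8P/y_F$, whose second moment is $O(P^2/I^2)$. By Cauchy–Schwarz and (7),
$$\sum_F\mathbb E[\mathrm{loss}_F\mathbf 1_{\mathcal G^c}]=O(P/I)=O(P\Phi).\tag{9}$$

### C. Proof of Theorem 2

Fix a lane. A request is *granted* if at least half its price is paid, and *refused* otherwise. No request at the top rate is granted, because its price is at least $64IT$ and its wallets hold at most $16B\le16IT$. Let $N_\rho$ be the number of refused requests at rate $\rho$.

**Lemma 5.** $\mathbb E[(1+2N_\rho)\mathbf 1_{\mathcal G}]=O(\Lambda\rho\Phi)$.

*Proof.* Fix a node length $s$. Let $A$ be the set of requests of this length and rate whose available wallets are all empty at the end of the run. Let $\mathcal V$ be the set of those wallets. Every refused request of this length and rate lies in $A$.

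Suppose a request drew on a wallet in $\mathcal V$. It had already emptied its shorter wallets. That wallet and all its longer ones belong to $\mathcal V$, so they also end up empty. Hence the request lies in $A$.

It follows that $A$ received the entire contents of $\mathcal V$. By Lemma 3, this is at least $\rho s$ times the number of fast members of $A$. The total amount left unpaid in $A$ is therefore at most $\rho s$ times the number of its non-fast members. Each refusal leaves more than $\rho s/2$ unpaid. So the number of refusals is at most twice the number of non-fast requested nodes.

A non-fast requested node contains slot 1, slot $T$, or an end slot of a slow segment, or else it lies inside a slow segment. At most $2+2\rho\Phi$ nodes of length $s$ are of the first three kinds.

On $\mathcal G$, by (G2), a requested node of the last kind contains an interior frame with $g_Fe_F\ge1/(4\rho)$. By (6) and Lemma 2, the expected number of such frames is at most $6\rho\Phi$. Sum over the $\Lambda$ node lengths and use $\rho\Phi\ge8$. ∎

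*Step 1 (grouping uncovered frames).* Call $F$ *$\rho$-covered* if it lies in a node that was granted at rate $\rho$ before $F$ began.

Suppose $F$ is not $\rho$-covered. Let $Q$ be the largest node containing $F$ in which no $\rho$-alarm precedes $F$. Either $Q$ is the root, or its parent was requested before $F$ and was therefore refused. So at most $1+2N_\rho$ nodes $Q$ arise in this way.

Let $Q^\circ$ be the run of non-dummy frames of $Q$ before its first $\rho$-alarm, or all of them if there is no such alarm. Then $F$ either lies in $Q^\circ$ or is that first alarm.

Let $\rho_0=16I$. No frame is covered at the top rate. So each frame is either $(\rho/2)$-covered but not $\rho$-covered for some rate $\rho>\rho_0$, or not $\rho_0$-covered. Steps 2 and 3 bound these two cases on $\mathcal G$.

*Step 2 (frames covered at $\rho/2$ but not at $\rho$).* Let $F$ be such a frame, with node $Q$ from Step 1. It lies in a node $J$ granted at rate $\rho/2$ because of an earlier $(\rho/2)$-alarm $F'$.

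The frame $F'$ is also a $\rho$-alarm, so it lies before $Q$. Since $J$ contains both $F'$ and $F$, it contains $Q$. Hence every non-dummy frame $F''$ of $Q$ has
$$y_{F''}\ge\tfrac\rho4\min\{g_{F''},\#Q\}.$$

Apply (G3) and Lemma 4 to $Q^\circ$, with $k=\#Q$ and $\eta=36P/\rho$. Since $Q^\circ$ has at most $k$ frames, its total energy is $O(\Lambda^2P/\rho)$. By (G1), the same bound holds for its loss, and the first alarm loses at most $\eta$.

By Lemma 5, the expected loss in this case is $O(\Lambda^3P\Phi)$ per rate, and $O(\Lambda^4P\Phi)$ over all rates.

*Step 3 (frames not covered at $\rho_0$).* Take any class $c$. Every frame has $y_F\ge I_c\min\{g_F,k_c\}$. Put $\eta=9P/I_c$.

By (G3) and Lemma 4, each run $Q^\circ$ satisfies $\sum_{F\in Q^\circ}(e_F-\eta/k_c)^+=O(\Lambda^2\eta)$. Each first alarm loses at most $\eta$. By Lemma 2, the remaining energy is at most
$$\sum_F\min\{e_F,\eta/k_c\}\le\tfrac32\Phi+16qI\Phi\,\eta/k_c .$$
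By (G1) and Lemma 5, the expected loss in this case is
$$O\Big(\Lambda^3P\Phi\cdot\frac{I}{I_c\min\{1,k_c/q\}}\Big).\tag{10}$$

*Step 4 (choosing the class).* We claim that
$$\sum_cI_c\min\{1,k_c/q\}\ge\frac I{2R}.$$
If $q\le R$, this follows from $k_c\ge1$. Otherwise $L=\bar w/q^2$, and each group $r$ of class $c$ satisfies $k_c/q\ge qw_r/\bar w\ge R\beta_r/\alpha_r$. The sum is then at least $\frac I2\sum_r\min\{\alpha_r,R\beta_r\}$, which equals $I/(2R)$ by (3).

There are at most $\Lambda$ classes, so for one of them (10) is $O(R\Lambda^4P\Phi)$.

*Step 5 (combination).* A coefficient at scale $j$ is used in at most $2^j$ slots. Applying Cauchy–Schwarz to (4) gives
$$\mathrm{err}(f)\le\Lambda\sum_F\mathbb E[\mathrm{loss}_F].\tag{11}$$
Sum Steps 2–4 over the lanes, add (9), and use $P=O(\Lambda^5)$. This yields $\mathrm{err}(f)=O(R\Lambda^{11}\Phi)$. Since the plan was arbitrary, the theorem follows. ∎

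### D. Temporally Correlated Values

Suppose the values are arbitrary and fixed, and every group has histogram $f_t$ in slot $t$. Then Theorem 2 holds with an extra factor $O(\log^2(2nT))$, after the following change.

Draw the queried users uniformly with replacement, at level $\epsilon_r/D$, where $D$ is a sufficiently large integer of order $\log(2nT)$. Several reports by one user in one slot form a single message. If some user would be drawn more than $D$ times in her window, stop querying and release a fixed distribution from then on. This enforces (1).

Without the stopping rule, the reports are again conditionally independent with mean $f_t$. So the proof applies with $P$ multiplied by $D^2$. A plan still has error $\Omega(\Phi)$, because that bound uses only the conditional variance of GRR.

A window contains at most $n_r$ consecutive draws from group $r$. A given user appears at least $D$ times in $n_r$ draws with probability at most $1/D!$. A union bound over users and starting draws shows that stopping has probability at most $n^2T/D!\le1/(nT)$. It therefore adds at most $2/n=O(1/I)=O(\Phi)$ to the error. ∎

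### E. Proof of Lemma 1

Partition the chosen span into the $2^i$ quarters discarded at each depth $i=1,\dots,m$ and the $2^m$ cells of $Z$, which have depth $m$. These pieces and the at most two intervals outside the span are the segments. The stream is constant on each of them.

Give each piece of depth $i$ the share $2^{-i}/(m+1)$. The shares sum to 1.

Groups with $w_r<\bar w/2$ have $\sum b_r\le I\bar w/2=B/2$. The other groups thus hold at least $B/2$, and each has $n_r\ge\bar w\ge k^2\ell$. In each slot of a piece $S$ with share $\pi$, each of these other groups supplies $\lceil n_r\pi/|S|\rceil$ users. This takes at most $2n_r$ queries over the span.

Outside the span, every group supplies $\lfloor n_r/w_r\rfloor$ users per slot. Any window then contains at most $3n_r$ queries to group $r$. Querying in cyclic order at level $\epsilon_r/3$ therefore obeys (1).

With precision weights, a segment has error $O(|S|/X(S))$. This is $O(1/I)$ outside the span. For a piece of depth $i$, it is
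$$O\Big(\frac{\bar w4^{-i}\cdot 2^i(m+1)}{B}\Big)=O\Big(\frac{(m+1)2^{-i}}I\Big).$$
Summing over the pieces proves the lemma. ∎

### F. Proof of Theorem 3

**Lemma 6.** Let $Z,Z'$ be independent copies of the Cantor set, each conditioned to contain a given cell $u$. For $\lambda=1/(4(m+1))$, we have $\mathbb E\,e^{\lambda|Z\cap Z'|}\le4$.

*Proof.* If both sets retain an interval, then in each of its halves not containing $u$ they retain the same quarter with probability $1/2$, independently.

Let $1+a_i$ be the exponential moment of the overlap inside a commonly retained interval that has $i$ splits remaining and does not contain $u$. Then $a_0=e^\lambda-1\le2\lambda$ and $1+a_{i+1}=(1+a_i/2)^2$. Thus $1/a_{i+1}\ge1/a_i-1/4$, which gives $a_i\le1/(m+1)$ for $i\le m$.

The path to $u$ leaves one unconditioned half at each depth. Hence
$$\mathbb E\,e^{\lambda|Z\cap Z'|}=e^\lambda\prod_{i<m}(1+a_i/2)\le e^{3/4}.\qquad∎$$

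*Step 1 (parameters).* Let $k=2^m$ be the largest power of two not exceeding $R$. Let $\ell=\lfloor\bar w/k^2\rfloor$, which is at least 1 by Proposition 1. Set $p=m+2$ and $\Gamma=512I\ell$.

Set $\Delta^2=\delta/(I\ell)$, where $\delta$ is defined by $1030\,\delta\binom p2=\lambda$. Then $\delta=\Theta((m+1)^{-3})$ and $\Delta<1/2$.

Call group $r$ *short* if $R\beta_r\le\alpha_r$, and *long* otherwise. By (3),
$$\sum_{\text{short}}b_r\le B/k^2\le2I\ell,\qquad\sum_{\text{long}}b_r/w_r\le I/k.$$
By (2), the short groups supply precision at most $3I\ell$ in any cell. Let $X_u$ be the precision supplied by the long groups in cell $u$. On every run,
$$\sum_uX_u\le2IT/k\le4I\ell N/k.\tag{12}$$

*Step 2 (the flat stream).* Let $\mathbb P_0$ be the law of the transcript, including the server's coins, on the flat stream. Let $\mathbb P_Z$ be its law when all cells of $Z$ are raised.

We show that one of these streams has error at least $k\ell\Delta^2/256=\delta k/(256I)$. With Lemma 1, this gives ratio $\Omega(k/(m+1)^5)$, as required. We may assume that the flat stream has smaller error.

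Say that cell $u$ is *claimed* if $\sum_{t\in u}\|\hat f_t-f^0\|^2\ge\ell\Delta^2/2$. Under $\mathbb P_0$, the expected number of claimed cells is at most $k/128\le N/(128k)$. Define
$$\phi_u=\min\{1,\ X_u/\Gamma+\mathbf 1[u\text{ is claimed}]\}.$$
Together with (12), this gives
$$\frac1N\sum_u\mathbb E_0\phi_u\le\frac1{64k}.\tag{13}$$

*Step 3 (a truncated alternative).* Consider a message from a randomizer $Q$ at level $\epsilon$. Its likelihood ratio between a raised slot and a flat slot is $1+\xi$, where
$$\xi=2\Delta\,\frac{Q(\cdot\mid1)-Q(\cdot\mid2)}{Q(\cdot\mid1)+Q(\cdot\mid2)}.$$
Here $|\xi|\le2\Delta\tanh(\epsilon/2)\le\Delta\epsilon$, and $\xi$ has conditional mean zero under $\mathbb P_0$. For every integer $s\ge0$,
$$\mathbb E_0[(1+\xi)^s\mid\text{past}]\le\exp\Big(2\binom s2\Delta^2\epsilon^2\Big).\tag{14}$$
For $s\le1$, both sides equal 1. For $s\ge2$, use $1+\xi\le e^\xi$, Hoeffding's lemma and $s^2/2\le s(s-1)$.

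Call a message *$Z$-active* if it is sent in a cell of $Z$ and one of the following holds:

- its sender is in a short group;
- its sender is in a long group, and the long groups' precision on $Z$ so far, including this message, is at most $\Gamma$.

Whether a message is active is determined before it is drawn. Let $\tilde{\mathbb P}_Z$ draw active messages from the raised law and all others from the flat law. Its density $L_Z$ with respect to $\mathbb P_0$ is the product of $1+\xi$ over the active messages.

*Step 4 (high moments).* Let $\psi_u=\mathbb E_Z[L_Z\mid u\in Z]$. Fix sets $Z_1,\dots,Z_p$ that contain $u$. On every run, the messages active for both $Z_a$ and $Z_b$ have total precision at most
$$\Gamma+3I\ell\,|Z_a\cap Z_b|\le515\,I\ell\,|Z_a\cap Z_b|.$$

A message active for exactly $s$ of the sets contributes $(1+\xi)^s$ to $\prod_aL_{Z_a}$, and it is counted by $\binom s2$ pairs. Dividing each factor by the right side of (14) gives a nonnegative supermartingale. Therefore
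$$\mathbb E_0\prod_{a=1}^pL_{Z_a}\le\exp\Big(1030\,\delta\sum_{a<b}|Z_a\cap Z_b|\Big)\le\binom p2^{-1}\sum_{a<b}e^{\lambda|Z_a\cap Z_b|},$$
where the last step is convexity. Average over independent $Z_a$ conditioned to contain $u$. Lemma 6 gives $\mathbb E_0\psi_u^p\le4$.

*Step 5 (combination).* Apply Hölder's inequality, $0\le\phi_u\le1$ and (13). Since $p\ge2$ and $k^{1/p}\le2$,
$$\mathbb E_Z\tilde{\mathbb E}_Z\sum_{u\in Z}\phi_u=\frac kN\sum_u\mathbb E_0[\phi_u\psi_u]\le k\Big(\frac1{64k}\Big)^{1-1/p}4^{1/p}\le\frac12 .$$
So for some $Z$, the event $\sum_{u\in Z}\phi_u<1$ has $\tilde{\mathbb P}_Z$-probability at least $1/2$.

On this event, the long groups spend less than $\Gamma$ on $Z$, so every message in $Z$ is active. The event therefore has the same probability under $\mathbb P_Z$.

On this event, moreover, no cell of $Z$ is claimed. A raised cell is at squared distance $2\ell\Delta^2$ from the flat stream. By the triangle inequality, each cell of $Z$ then has squared error at least $\ell\Delta^2/2$. The expected error under $\mathbb P_Z$ is thus at least $k\ell\Delta^2/4$. ∎

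### G. Proof of Theorem 4

*Upper bound.* Query $\lfloor n_r/w_r\rfloor$ users of each group in every slot, in cyclic order and at level $\epsilon_r$. This gives precision at least $I/2$ per slot. Apply steps 2 and 5 of Algorithm 1 with $y_F=I$ and $P=C\Lambda$.

Then (8), (9) and (G1) hold as before. By Lemma 2, each lane has expected loss $O(\Phi+qI\Phi\cdot P/I)=O(\Lambda\sqrt{\bar w}\,\Phi)$. Summing over lanes in (11) gives the claim.

*Lower bound.* Let $k$ be the largest power of two not exceeding $\sqrt{\bar w}$. Set $\ell=1$ and $\Delta^2=1/(16I)$. Raise each cell of $Z$ independently with probability $1/2$, and condition on the mechanism's levels.

By (2), the total precision is at most $2IT\le4IN$. So at least half of the $N$ cells have precision at most $8I$. Since $Z$ is independent of the levels, it contains at least $k/2$ such cells in expectation.

Fix one such cell, and condition on $Z$ and on the states of the other cells. A message at level $\epsilon$ in this cell contributes Kullback–Leibler divergence at most $\mathbb E_0\xi^2\le\Delta^2\epsilon^2$. Messages in other slots contribute none. By the chain rule, the transcript laws for the two states of the cell have divergence at most $8I\Delta^2=1/2$.

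By Pinsker's inequality, their total variation distance is at most $1/2$. So any guess of the state is wrong with probability at least $1/4$, and the expected squared error in this cell is at least $\Delta^2/8$.

Some stream in the family therefore has error $\Omega(k/I)$. Lemma 1 completes the proof. ∎
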